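# The continuous dependence measures with nonnegative spectral matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral analysis is often extended beyond second moments by replacing the lagged covariances with another measure of dependence. The Fourier transform obtained in this way can be negative, and the associated coherence can exceed one. This paper considers all continuous functionals of the bivariate copula that vanish at independence. For each $d$, it determines those whose spectral matrix is nonnegative definite for every strictly stationary $d$-variate series. They are the power series in the copula whose coefficients have summable traces and are nonnegative on tensors of rank at most $d$. For every other such functional, the spectral matrices are unbounded below already over the finitely dependent series. In contrast to the theorems of Schoenberg and Rudin, the answer depends on $d$: an explicit combination of Spearman's footrule and Hoeffding's $\Phi^2$ works up to any prescribed dimension and fails in the next. In particular, a measure can have nonnegative auto-spectra for all series and still have unbounded coherence. The classification also gives the best universal coherence bound for each measure with nonnegative auto-spectra.

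## 1 Introduction

Much of multivariate spectral analysis rests on the fact that the spectral matrix is nonnegative definite. This allows an auto-spectrum to be read as a distribution of power over frequencies, and it confines the squared coherence to $[0,1]$. The fact comes from the bilinearity of the covariance, and it may be lost when the covariance is replaced by a nonlinear measure of dependence.

Jordanger and Tjøstheim (2017), hereafter JT17, met this difficulty when they extended their local Gaussian auto-spectrum (Jordanger and Tjøstheim, 2022) to several series. They obtained local versions of the cospectrum and of the quadrature, amplitude and phase spectra, but they abandoned the local coherence because it lacked the classical properties. Their experience raises two questions. Which dependence measures produce a nonnegative definite spectral matrix? If a measure works for single series, must it also work for several?

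This paper answers the first question for all continuous copula-based measures. The answer to the second is no, and each additional component imposes a strictly stronger condition.

**The classical approach:** For a stationary $d$-variate series with absolutely summable cross-covariances $\gamma_{k\ell}(h)$, the spectral matrix has entries $\sum_h\gamma_{k\ell}(h)e^{-2\pi i\omega h}$. Without summability there is still a nonnegative definite matrix-valued spectral measure. By the Herglotz theorem, the existence of such a measure is equivalent to positive definiteness of the sequence $h\mapsto[\gamma_{k\ell}(h)]$, see Brockwell and Davis (1991, Section 11.8).

**Modifications of the classical approach:** The introduction of JT17 describes a recipe shared by many nonlinear spectra. A dependence measure $T$ is evaluated on the pair $(Y_{k,t+h},Y_{\ell,t})$, and the result is Fourier transformed in $h$. Examples are based on characteristic functions (Hong, 1999), quantile indicators (Dette et al., 2015; Baruník and Kley, 2019), distance correlation (Zhou, 2012), and Kendall's tau and other U-statistic parameters (Van Hecke et al., 2018). The local Gaussian spectra use the correlation of Tjøstheim and Hufthammer (2013). Positivity is immediate when $T$ is a covariance of transformed variables, but no general criterion appears to be known.

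**The present approach:** A copula is identified with a covariance operator $A$. Theorem 2.1 states that a continuous $T$, vanishing at independence, works for all $d$-variate series exactly when

$$
T(A)=\sum_{n\ge1}Q_n[A,\dots,A],
$$

where the $Q_n$ have summable traces and, regarded as Hermitian forms on tensors, are nonnegative on all sums of $d$ product tensors. No smoothness is assumed, since the expansion is forced by positivity. Theorem 3.2 shows that the classes are all different. If $\varphi$ is Spearman's footrule and $\Phi^2$ is Hoeffding's measure, then $\lambda\varphi^2/36-\Phi^2/90$ works in dimension $d$ if and only if $\lambda\ge d$.

**Earlier work on positivity:** Schoenberg (1942) showed that the continuous functions preserving positivity of correlation matrices entrywise are the power series with nonnegative coefficients. Rudin (1959) showed that preserving positive definite sequences already forces this form. Herz (1963) and FitzGerald et al. (1995) treated complex and several variables, and Khare (2025) surveys the subject. Those theorems concern functions of one covariance, or of several unrelated ones. A copula contains the cross-covariances of all pairs of scores, and here the sequence condition turns out to be strictly weaker than the matrix condition. For matrices of particular dependence measures, see Jakobsen (2014) and Hofert and Koike (2019).

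The measures that work in every dimension (Corollary 3.1) have the form suggested by the nonlinear completely positive maps of Ando and Choi (1986), and by the tensor representations of the semigroup of Markov operators in Neretin (1996). The main contribution here is the classification for each finite $d$.

Several ideas in the proofs are borrowed. Analyticity is derived from finite differences, following Bernstein (1929), and coefficients are isolated as spectral lines, following Rudin and Herz. The sufficiency argument is a multilinear version of Gurvits's observation that nonnegative block Toeplitz matrices are separable, see Gurvits and Barnum (2002). Forms that are nonnegative on tensors of bounded rank are familiar from the theory of $d$-positive maps (Choi, 1972; Tomiyama, 1985; Terhal and Horodecki, 2000), and the matrix inequality behind Theorem 3.2 comes from there.

**An overview of the paper:** Section 2 gives the definitions, the classification and its meaning for estimation. Section 3 contains examples and consequences, including those for local spectra, and Section 4 concludes. The classification is proved in Appendix A, using four lemmas from Appendix B.

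## 2 Definitions

### 2.1 Copulas as operators

A *copula* is here a probability measure on $[0,1]^2$ with uniform margins. The set $\mathcal C$ of copulas carries the topology of weak convergence. Let $H$ be the complex Hilbert space of square integrable functions on $[0,1]$ with mean zero, with $\langle f,g\rangle=\int\bar fg$. The formula

$$
\langle f,Ag\rangle=\int\overline{f(u)}\,g(w)\,d\mu(u,w)\tag{2.1}
$$

assigns a contraction $A$ on $H$ to each copula $\mu$. The assignment is affine and injective, and the two objects will be identified. Independence becomes $0$ and the comonotone copula becomes the identity $I$. For copulas $A_j$ and weights $p_j\ge0$ with $\sum p_j\le1$, the operator $\sum p_jA_j$ is the mixture that gives the remaining weight to independence.

Let $e_1,e_2,\dots$ be the Haar basis of $H$ in its usual order. The letter $N$ always denotes a number $2^j-1$. The span $H_N$ of $e_1,\dots,e_N$ consists of the centred functions that are constant on the dyadic intervals of length $2^{-j}$, and $P_N$ is the projection onto it. Operators on $H_N$ are identified with their matrices. Three elementary facts will be used.

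1. If $A\in\mathcal C$, then $P_NAP_N$ is the copula obtained by redrawing each coordinate independently and uniformly within its dyadic interval. It is called a *checkerboard of level $N$*, and it converges to $A$ as $N\to\infty$.
2. Every real $N\times N$ matrix $(B_{ab})$ sufficiently close to zero is a checkerboard, with density $1+\sum B_{ab}e_a(u)e_b(w)$.
3. The map $A\mapsto\langle f,Ag\rangle$ is continuous on $\mathcal C$ for all $f,g\in H$. This follows by approximating $f$ and $g$ with continuous functions.

### 2.2 The spectral matrix of a dependence measure

As in JT17, the margins are normalised first. A *$d$-variate series* will mean a strictly stationary process $(U_{1,t},\dots,U_{d,t})$, $t\in\mathbb Z$, with uniform margins. The copula of $(U_{k,t+h},U_{\ell,t})$ is denoted by $A_{k\ell}(h)$. The series is *finitely dependent* if it is $m$-dependent for some $m$.

A function $\Xi$ from an abelian group to the $d\times d$ matrices is *positive definite* if $\sum_{a,b}z_a^*\Xi(g_a-g_b)z_b\ge0$ for all finite families of group elements $g_a$ and vectors $z_a\in\mathbb C^d$. The symbol $\succeq$ denotes the order of Hermitian matrices.

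**Definition 2.1.** A *dependence measure* is a continuous function $T:\mathcal C\to\mathbb C$ with $T(0)=0$. When the sums converge absolutely, its *spectral matrix* $f(\omega)$ for a given series has entries

$$
f_{k\ell}(\omega)=\sum_{h\in\mathbb Z}T\big(A_{k\ell}(h)\big)\,e^{-2\pi i\omega h}.\tag{2.2}
$$

The measure is *$d$-spectral* if $h\mapsto[T(A_{k\ell}(h))]_{k,\ell}$ is positive definite for every $d$-variate series.

Thus a $d$-spectral measure has a nonnegative definite spectral measure for every $d$-variate series, and $f(\omega)\succeq0$ whenever (2.2) converges absolutely. For a finitely dependent series the sum in (2.2) is finite.

### 2.3 Coefficient forms

A *form of order $n$* is a complex array $Q=(q(\alpha,\beta))$ indexed by $\alpha,\beta\in\{1,2,\dots\}^n$. It is *symmetric* if it is unchanged when the same permutation is applied to $\alpha$ and $\beta$. For tensors $X,Y\in H_N^{\otimes n}$, with coordinates in the basis $e_{\alpha_1}\otimes\dots\otimes e_{\alpha_n}$, put

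$$
Q(X,Y)=\sum_{\alpha,\beta}\overline{X_\alpha}\,q(\alpha,\beta)\,Y_\beta .
$$

A *product tensor* is a tensor $x_1\otimes\dots\otimes x_n$ with all factors in some $H_N$.

**Definition 2.2.** The form $Q$ is *$d$-positive* if $Q(X,X)\ge0$ whenever $X$ is a sum of at most $d$ product tensors. Its *trace* is then $\operatorname{tr}Q=\sum_\alpha q(\alpha,\alpha)\in[0,\infty]$.

A form also acts on operators, by

$$
Q[A_1,\dots,A_n]=\lim_{N\to\infty}\sum_{\alpha,\beta\in\{1,\dots,N\}^n}q(\alpha,\beta)\prod_{r=1}^n\langle e_{\alpha_r},A_re_{\beta_r}\rangle,\tag{2.3}
$$

and $Q[A]$ is short for $Q[A,\dots,A]$. The sum is finite for checkerboards. Lemma B.1 shows that the limit exists for all bounded operators when $Q$ is 1-positive with finite trace.

The two actions are linked as follows. For $x,y\in H_N$, let $x\diamond y$ be the matrix with entries $\bar x_ay_b$. If $X=x_1\otimes\dots\otimes x_n$ and $Y=y_1\otimes\dots\otimes y_n$, then

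$$
Q[x_1\diamond y_1,\dots,x_n\diamond y_n]=Q(X,Y).\tag{2.4}
$$

Every nonnegative definite matrix is a sum of matrices $x\diamond x$. Hence $Q$ is 1-positive exactly when $Q[B_1,\dots,B_n]\ge0$ for all nonnegative definite matrices $B_r$. In that case $Q$ is real on Hermitian arguments, so $Q(Y,X)=\overline{Q(X,Y)}$.

### 2.4 The classification theorems

The proofs of the next two theorems are given in Appendix A.

**Theorem 2.1.** *For a dependence measure $T$ and an integer $d\ge1$, the following are equivalent.*

*(a) There is a constant $c$ such that $f(\omega)\succeq-cI_d$ for all $\omega$ and all finitely dependent $d$-variate series.*

*(b) $T$ is $d$-spectral.*

*(c) There are symmetric $d$-positive forms $Q_n$ of order $n$, with $\sum_n\operatorname{tr}Q_n<\infty$, such that*

$$
T(A)=\sum_{n\ge1}Q_n[A]\qquad\text{for all }A\in\mathcal C.\tag{2.5}
$$

*The forms are unique, the series converges uniformly, and $\sum_n\operatorname{tr}Q_n=T(I)$.*

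By the equivalence of (a) and (b), a measure that fails cannot be repaired by changing its value at lag zero on the diagonal of the matrix.

Local spectra usually examine the components at different levels, so that the measure depends on the pair $(k,\ell)$. The classification covers this case too.

**Theorem 2.2.** *Let $T_{k\ell}$, $1\le k,\ell\le d$, be dependence measures, and use $T_{k\ell}$ in entry $(k,\ell)$ of (2.2). The following are equivalent.*

*(a) There is a constant $c$ such that $f(\omega)\succeq-cI_d$ for all $\omega$ and all finitely dependent $d$-variate series.*

*(b) The function $h\mapsto[T_{k\ell}(A_{k\ell}(h))]_{k,\ell}$ is positive definite for every $d$-variate series.*

*(c) $T_{k\ell}(A)=\sum_{n\ge1}Q_n^{k\ell}[A]$ on $\mathcal C$, for symmetric forms that satisfy*

$$
\big[Q_n^{k\ell}(X_k,X_\ell)\big]_{k,\ell}\succeq0\quad\text{for all product tensors }X_1,\dots,X_d\text{ of order }n,\tag{2.6}
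$$

*and $\sum_n\sum_k\operatorname{tr}Q_n^{kk}<\infty$.*

*The forms are unique and the series converge uniformly.*

**Corollary 2.3.** *Let $T$ be 1-spectral and let $K\ge1$. The inequality $|f_{12}|^2\le Kf_{11}f_{22}$ holds for all bivariate series for which (2.2) converges absolutely if and only if*

$$
|Q_n(X,Y)|^2\le K\,Q_n(X,X)\,Q_n(Y,Y)
$$

*for all $n$ and all product tensors $X,Y$. In particular, it holds with $K=1$ exactly when $T$ is 2-spectral.*

*Proof.* Since the $Q_n$ are Hermitian, $f_{21}=\overline{f_{12}}$. Apply Theorem 2.2 with $T_{11}=T_{22}=\sqrt K\,T$ and $T_{12}=T_{21}=T$. ∎

### 2.5 Estimation

Consider a $d$-variate sample of size $\mathsf n$, with ranks $R_{k,t}$ within each component and ties broken arbitrarily. Read time modulo $\mathsf n$, and let $\Theta$ be uniform on the residues. Let $V_{k,t}$, $1\le t\le\mathsf n$, be independent uniform variables, independent of $\Theta$. Then $(R_{k,t+\Theta}-V_{k,t+\Theta})/\mathsf n$ is a periodic $d$-variate series. Its lagged copulas $\hat A_{k\ell}(h)$ are the circular empirical copulas, and they give the Bartlett estimate

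$$
\hat f^{\,m}_{k\ell}(\omega)=\sum_{|h|<m}\big(1-|h|/m\big)\,T\big(\hat A_{k\ell}(h)\big)\,e^{-2\pi i\omega h}.
$$

**Proposition 2.4.** *A dependence measure is $d$-spectral if and only if $\hat f^{\,m}(\omega)\succeq0$ for every $d$-variate sample, every $m$ and every $\omega$.*

*Proof.* If $T$ is $d$-spectral, then $\hat f^{\,m}$ is a Fejér mean of a nonnegative definite spectral measure.

Conversely, take a sample from a finitely dependent series. By the ergodic theorem, almost surely $\max_t|R_{k,t}/\mathsf n-U_{k,t}|\to0$ and $\hat A_{k\ell}(h)\to A_{k\ell}(h)$. Letting first $\mathsf n$ and then $m$ tend to infinity gives $f(\omega)\succeq0$, and Theorem 2.1 applies. ∎

## 3 Examples and interpretations

### 3.1 Measures that work in every dimension

**Corollary 3.1.** *For a dependence measure $T$, the following are equivalent.*

*(a) $T$ is $d$-spectral for every $d$.*

*(b) For every random vector with uniform margins, the matrix of the values of $T$ on its pairs of coordinates is nonnegative definite.*

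*(c) There are countably many $\psi_j\in H^{\otimes n_j}$, $n_j\ge1$, with $\sum_j\|\psi_j\|^2<\infty$, such that*

$$
T(A)=\sum_j\operatorname E\Big[\overline{\psi_j(U_1,\dots,U_{n_j})}\;\psi_j(W_1,\dots,W_{n_j})\Big],
$$

*where the pairs $(U_r,W_r)$ are independent with copula $A$.*

*Proof.* Under (a), each $Q_n$ is nonnegative on all tensors and has finite trace. The spectral theorem gives $q_n(\alpha,\beta)=\sum_j\overline{\psi_{j,\alpha}}\psi_{j,\beta}$, so $Q_n[A]=\sum_j\langle\psi_j,A^{\otimes n}\psi_j\rangle$. This is (c). Under (c), the matrices in (b) are Gram matrices. Finally, (b) applied to finitely many of the variables $U_{k,t}$ gives (a). ∎

The spectrum of such a measure is therefore a sum of ordinary spectra, computed from instantaneous transforms of independent copies of the series. Spearman's rho, the quantile covariances, Kendall's tau and Hoeffding's $\Phi^2$ are of this kind.

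A 1-positive form of order one is automatically nonnegative definite. So is a 1-positive form built from a single score. Hence the dimension plays no role for linear measures, or for power series in the covariance of one score. It does matter for quadratic measures, as shown next.

### 3.2 Spearman's footrule and Hoeffding's measure

For a copula $\mu$, put $D(u,w)=\mu([0,u]\times[0,w])-uw$. Spearman's footrule is $\varphi=6\int D(u,u)\,du$, and Hoeffding's measure is $\Phi^2=90\iint D^2$, see Nelsen (2006). For real $\lambda$, define

$$
T_\lambda=\frac{\lambda\varphi^2}{36}-\frac{\Phi^2}{90}=\lambda\Big(\int_0^1D(u,u)\,du\Big)^2-\int_0^1\!\!\int_0^1D(u,w)^2\,du\,dw.
$$

**Theorem 3.2.** *The measure $T_\lambda$ is $d$-spectral if and only if $\lambda\ge d$. The squared coherence of $T_1$ is unbounded. For $1<\lambda\le2$, the supremum of the squared coherence of $T_\lambda$ is $(\lambda-1)^{-2}$.*

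*Proof.* **Sufficiency.** Regard $X\in H_N^{\otimes2}$ as a function of two variables. Put $m_X(u,w)=\int_0^u\int_0^wX$ and $\tau_X=\int m_X(u,u)\,du$, and define the symmetric form

$$
Q^\lambda(X,Y)=\lambda\iint\overline{m_X}\,m_Y-\overline{\tau_X}\,\tau_Y .
$$

A checkerboard has $D(u,w)=\sum A_{ab}\int_0^ue_a\int_0^we_b$, and substitution gives $Q^\lambda[A]=T_\lambda(A)$.

If $X$ is a sum of $d$ product tensors, the integral operator with kernel $m_X$ has rank at most $d$ and trace $\tau_X$. The Cauchy–Schwarz inequality for its singular values gives $|\tau_X|^2\le d\iint|m_X|^2$. Thus $Q^\lambda$ is $d$-positive when $\lambda\ge d$. Its trace is $\lim_NT_\lambda(P_N)=T_\lambda(I)<\infty$. By continuity $T_\lambda=Q^\lambda[\cdot]$ on $\mathcal C$, and Theorem 2.1 applies.

**Necessity.** Let $S_t$ be a stationary symmetric Markov chain on $\{-1,1\}$ with autocorrelations $\varrho^{|h|}$, where $0<\varrho<1$. Given this chain, let the $U_{k,t}$ be independent with densities

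$$
1+\varepsilon S_t\sqrt2\,\pi k\cos(\pi ku),\qquad\varepsilon=(\sqrt2\,\pi d)^{-1}.
$$

This is a $d$-variate series. Except when $h=0$ and $k=\ell$, its lagged copulas have $D(u,w)=\varepsilon^2\varrho^{|h|}s_k(u)s_\ell(w)$, where the functions $s_k(u)=\sqrt2\sin(\pi ku)$ are orthonormal. So $T_\lambda(A_{k\ell}(h))=\varepsilon^4\varrho^{2|h|}(\lambda\delta_{k\ell}-1)$, and

$$
f(0)=\varepsilon^4\,\frac{1+\varrho^2}{1-\varrho^2}\,\big(\lambda I_d-\mathbf 1\mathbf 1'\big)+\big(T_\lambda(I)-\varepsilon^4(\lambda-1)\big)I_d .\tag{3.1}
$$

If $\lambda<d$, the eigenvalue belonging to $\mathbf 1$ tends to $-\infty$ as $\varrho\uparrow1$.

**Coherence.** Take $d=2$ in (3.1). For $\lambda=1$, both auto-spectra equal $1/60$, while $|f_{12}(0)|\to\infty$. For $1<\lambda\le2$, the squared coherence at zero tends to $(\lambda-1)^{-2}$.

For the matching upper bound, take product tensors $X,Y$ with $\iint|m_X|^2=\iint|m_Y|^2=1$. Put $a=|\tau_X|^2\le1$ and $b=|\tau_Y|^2\le1$. We have $Q^\lambda(X,Y)=\frac\lambda2Q^2(X,Y)-(1-\frac\lambda2)\overline{\tau_X}\tau_Y$, where the form $Q^2$ (the case $\lambda=2$) is 2-positive. Therefore

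$$
|Q^\lambda(X,Y)|^2\le\Big(\tfrac\lambda2\sqrt{(2-a)(2-b)}+\big(1-\tfrac\lambda2\big)\sqrt{ab}\Big)^2\le\big(\lambda-(\lambda-1)a\big)\big(\lambda-(\lambda-1)b\big).
$$

Since $a\le1$ and $1<\lambda\le2$,

$$
\lambda-(\lambda-1)a\le\frac{\lambda-a}{\lambda-1}=\frac{Q^\lambda(X,X)}{\lambda-1},
$$

and likewise for $Y$. Corollary 2.3 completes the proof. ∎

Thus $T_1$ passes every univariate check, although it has no usable coherence. The measure $T_2$ keeps every squared coherence in $[0,1]$, but it gives a negative eigenvalue for a trivariate model with two hidden regimes. By Corollary 3.1, none of the measures $T_d$ is a covariance of transforms of independent copies.

### 3.3 Gaussian series and the price of locality

Let $z(u)$ be the standard normal quantile function. Let $Z_1=z,Z_2,\dots$ be the orthonormal basis of $H$ obtained by composing the normalised Hermite polynomials with $z$, and let $\Pi_j$ be the projection onto $Z_j$. By Mehler's formula, the Gaussian copula with $|\rho|<1$ is $\Gamma_\rho=\sum_j\rho^j\Pi_j$. For a 1-positive form $Q$ of order $n$ with finite trace, Lemma B.1 gives

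$$
Q[\Gamma_\rho]=\sum_{j_1,\dots,j_n}\rho^{j_1+\dots+j_n}\,Q[\Pi_{j_1},\dots,\Pi_{j_n}],\tag{3.2}
$$

with nonnegative coefficients. A 1-spectral measure therefore satisfies

$$
T(\Gamma_\rho)=\sum_{j\ge1}a_j\rho^j,\qquad a_j\ge0,\quad a_1=Q_1[\Pi_1],\quad\sum_ja_j=T(I).
$$

For a Gaussian series, the spectrum of $T$ is thus a combination of convolution powers of the normalised ordinary spectrum. The ordinary spectrum itself has weight $a_1$.

Let $V\subset[0,1]$ be a measurable set with $0<|V|<1$. Call $T$ *local to $V$* if it depends only on the restriction of the copula to $V\times V$.

**Proposition 3.3.** *If $T$ is 1-spectral and local to $V$, then*

$$
a_1\le\eta(V)\,T(I),\qquad\eta(V)=\int_Vz^2+\frac{\big(\int_Vz\big)^2}{1-|V|}<1.
$$

*Equality is attained by a nonzero measure that is local to $V$ and $d$-spectral for every $d$.*

*Proof.* Let $E$ be the projection that leaves a function unchanged on $V$ and replaces it by its average on the complement. Then $\|EZ_1\|^2=\eta(V)$, which is less than one because $z$ is not constant on the complement.

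The copula $EAE$ is obtained from $A$ by redrawing, uniformly on the complement of $V$, each coordinate that falls there. Hence $T(sA)=T(sEAE)$ for $0\le s\le1$, and so $Q_1[A]=Q_1[EAE]$. Taking $A=\Gamma_\rho$ and comparing coefficients of $\rho$ gives

$$
a_1=Q_1[E\Pi_1E]\le\eta(V)\operatorname{tr}Q_1\le\eta(V)T(I).
$$

The measure $T(A)=\langle EZ_1,AEZ_1\rangle$ is local to $V$, and it has $T(I)=\eta(V)$ and $a_1=\eta(V)^2$. ∎

For the window $|z|\le0.6$, for instance, $\eta(V)$ is about $0.05$.

### 3.4 Measures defined only on part of the copula space

Many measures require a density, or are well defined only near independence. The classification applies to them after a smoothing step. For $0<r\le1$ and $N\le\infty$, with $P_\infty=I$, put $\mathcal C_{r,N}=\{rP_NAP_N:A\in\mathcal C\}$.

**Proposition 3.4.** *Let $T$ be real and continuous on $\mathcal C_{r,N}$, with $T(0)=0$ and $T(A^*)=T(A)$. If $A\mapsto T(rP_NAP_N)$ is not 1-spectral, then the sums*

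$$
\sum_{h\ne0}T(A(h))\,e^{-2\pi i\omega h}\tag{3.3}
$$

*are unbounded below, over all $\omega$ and all finitely dependent univariate series with $A(h)\in\mathcal C_{r,N}$ for $h\ne0$.*

*Proof.* Modify the values of a finitely dependent series independently, as follows. With probability $\sqrt r$, redraw the value within its dyadic interval, or keep it if $N=\infty$. Otherwise replace it by an independent uniform variable. For $h\ne0$ this changes $A(h)$ into $rP_NA(h)P_N$. A lower bound on (3.3) would therefore give condition (a) of Theorem 2.1. ∎

**Entropy measures:** Let $T=\iint\Psi(c)$, where $c$ is the copula density. The choice $\Psi(x)=x\log x$ gives the mutual information used by Granger and Lin (1994). The choice $\Psi(x)=1-\sqrt x$ gives the Hellinger measure of Granger et al. (2004).

Take $r=1/2$ and $N=3$. The density of $sP_3$ equals $1+3s$ on a set of measure $1/4$ and $1-s$ elsewhere. The coefficient of $s^3$ in $T(sP_3)$ is therefore $\Psi'''(1)$, which is negative in both cases. By (2.5) it would be nonnegative if the smoothed measure were 1-spectral. So (3.3) is unbounded below for both measures.

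**The local Gaussian correlation:** Fix a diagonal point, a bandwidth and a product kernel, and absorb them into a weight $K(x)K(y)$. Assume that $K\ge0$, that $K>0$ on a set of positive measure, and that $(1+x^2)K(x)$ is bounded. Let $\psi_\theta$ be the five-parameter bivariate normal density, with score $u_\theta$. Let $\nu$ be the law with copula $A$ and standard normal margins. The local Gaussian parameters solve

$$
\int K(x)K(y)\,u_\theta(x,y)\,\{d\nu(x,y)-\psi_\theta(x,y)\,dx\,dy\}=0.\tag{3.4}
$$

The score is a polynomial of degree two in $(x,y)$. So (3.4) depends on $A$ only through the vector $a(A)=(\langle\kappa_i,A\kappa_j\rangle)_{i+j\le2}$, where $\kappa_0,\kappa_1,\kappa_2$ are the centred versions of the bounded functions $z^iK(z)$.

At $a=0$ the standard normal parameter $\theta_0$ is a root, and the Jacobian $-\int K(x)K(y)\,u_{\theta_0}u_{\theta_0}'\psi_{\theta_0}$ is nonsingular. By the analytic implicit function theorem, there is a unique root near $\theta_0$ when $a$ is small. Its correlation component is an analytic function $F(a)$. This defines the local Gaussian correlation on $\mathcal C_{r,\infty}$ for small $r$, and it is symmetric in the two coordinates.

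**Corollary 3.5.** *For this fixed-bandwidth local Gaussian correlation and every sufficiently small $r$, the sums (3.3) are unbounded below over the finitely dependent series whose copulas at nonzero lags lie in $\mathcal C_{r,\infty}$.*

*Proof.* Suppose not. Then $F(r\,a(A))=\sum_nQ_n[A]$ with 1-positive forms, and $Q_n[A]=r^nF_n(a(A))$, where $F_n$ is the Taylor term of degree $n$.

For small $\rho>0$, the Gaussian parameter itself solves (3.4), so

$$
\rho=F(a(\Gamma_\rho))=\sum_nr^{-n}Q_n[\Gamma_\rho].
$$

By (3.2), this forces $Q_1[\Pi_1]=r$ and $Q_1[\Pi_j]=0$ for $j\ge2$. A 1-positive form of order one with finite trace can be written $Q_1[B]=\sum_j\langle\chi_j,B\chi_j\rangle$. Hence $Q_1[B]=r\langle Z_1,BZ_1\rangle$.

The identity $Q_1[B]=rF_1(a(B))$ extends from the checkerboards to all bounded operators $B$, by linearity and (2.3). Let $B$ be the projection onto the orthogonal complement of $\kappa_0,\kappa_1,\kappa_2$. Then $a(B)=0$, so $BZ_1=0$. This puts the unbounded function $Z_1$ in the span of three bounded functions, a contradiction. ∎

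## 4 Conclusion

For continuous copula-based measures, the passage from auto-spectra to cross-spectra has an exact description. Nonnegative auto-spectra force a power series expansion with coefficients that are nonnegative on product tensors. A coherence bounded by one requires nonnegativity on sums of two product tensors, and each further dimension adds one more term. Only the measures that work in all dimensions reduce to ordinary spectral analysis of transformed copies of the series.

The results concern measures applied lag by lag, and positivity over all stationary series. They do not exclude procedures that combine several lags, or positivity within a restricted model class. Discontinuous functionals are reached only through Proposition 3.4, and this gives no information about tail dependence coefficients.

## Appendix A: The proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.2.* For $z\in\mathbb C^d$, put $T^z=\sum_{k,\ell}\bar z_kz_\ell T_{k\ell}$, and define $Q_n^z$ in the same way. With $\epsilon_k$ the unit vectors, $T_{kk}=T^{\epsilon_k}$ and

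$$
T_{k\ell}=\tfrac14\sum_{j=0}^3i^{-j}\,T^{\epsilon_k+i^j\epsilon_\ell}\qquad(k\ne\ell).\tag{A.1}
$$

The same identities hold for the forms.

**Convergence and uniqueness.** Suppose that a family of forms satisfies (2.6) and the trace condition. Taking all the $X_k$ equal shows that $Q_n^z$ is 1-positive, with $\operatorname{tr}Q_n^z\le|z|^2\sum_k\operatorname{tr}Q_n^{kk}$. By Lemma B.1 and (A.1), each series $\sum_nQ_n^{k\ell}[A]$ converges uniformly on $\mathcal C$ to a continuous function.

Under (c), $Q_n^{k\ell}[A]$ is the coefficient of $s^n$ in $T_{k\ell}(sA)$. A symmetric form is determined by its values $Q[A]$ on the real matrices near zero, and these are checkerboards. This proves uniqueness.

**(c) implies (b).** Fix a series and a level $N$. The Herglotz theorem, applied to the $dN$-variate process $(e_a(U_{k,t}))_{k,a}$, gives

$$
P_NA_{k\ell}(h)P_N=\int e^{2\pi i\omega h}F_{k\ell}(\omega)\,\nu(d\omega).
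$$

Here $\nu$ is a finite measure, and $[F_{k\ell}(\omega)]_{k,\ell}$ is an integrable nonnegative definite block matrix. By multilinearity,

$$
Q_n^{k\ell}[P_NA_{k\ell}(h)P_N]=\int e^{2\pi ih(\omega_1+\dots+\omega_n)}\,Q_n^{k\ell}[F_{k\ell}(\omega_1),\dots,F_{k\ell}(\omega_n)]\,d\nu^{\otimes n}.
$$

Each block matrix $[F_{k\ell}(\omega)]$ is a finite sum of block matrices $[x_k\diamond x_\ell]$. By (2.4) and (2.6), the $d\times d$ matrix $\big[Q_n^{k\ell}[F_{k\ell}(\omega_1),\dots,F_{k\ell}(\omega_n)]\big]_{k,\ell}$ is therefore nonnegative definite. So the left-hand side is a positive definite function of $h$. This property survives the limit $N\to\infty$ and the summation over $n$.

**(b) implies (a).** Take $c=0$.

**(a) implies (c).** Apply (a) to series whose $d$ components coincide. This shows that each $T^z$ satisfies condition (a) in dimension one. Lemma B.4 and (A.1) then provide functions $\Lambda_n^{k\ell}$ on $\mathcal C^n$ and symmetric forms $Q_n^{k\ell}$ that satisfy (B.3)–(B.5) for $T_{k\ell}$. Moreover $|\Lambda_n^{k\ell}|\le t_n'$ for a summable sequence $t_n'$.

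Divide the function in Lemma B.3 by $n!\,p^n$ and let $p\downarrow0$. For any $n$ series, it follows that

$$
\Psi(h_1,\dots,h_n)=\Big[\Lambda_n^{k\ell}\big(A^{(1)}_{k\ell}(h_1),\dots,A^{(n)}_{k\ell}(h_n)\big)\Big]_{k,\ell}
$$

is a bounded positive definite function on $\mathbb Z^n$.

Suitable series will now be chosen. Given $x_1,\dots,x_d\in H_N$, let $\zeta$ be uniform on the unit circle. Conditionally on $\zeta$, let the $U_{k,t}$ be independent with densities

$$
1+2\varepsilon\operatorname{Re}\big(i^t\zeta\,\overline{x_k(u)}\big),
$$

where $\varepsilon>0$ is small enough to make these nonnegative. The process is stationary with uniform margins. Since $\operatorname E\zeta=\operatorname E\zeta^2=0$, its copula at a lag $h\ne0$ is the checkerboard

$$
A_{k\ell}(h)=\varepsilon^2\big(i^h\,x_k\diamond x_\ell+i^{-h}\,\bar x_k\diamond\bar x_\ell\big).
$$

Consequently

$$
M^{-2}\sum_{\substack{1\le s,t\le M\\ s\ne t}}i^{-(s-t)}A_{k\ell}(s-t)\longrightarrow\varepsilon^2\,x_k\diamond x_\ell\qquad(M\to\infty).\tag{A.2}
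$$

Let $X_k=x_k^{(1)}\otimes\dots\otimes x_k^{(n)}$ be product tensors. Build the $j$-th series from $x_1^{(j)},\dots,x_d^{(j)}$, with a common $\varepsilon$. Positive definiteness gives

$$
M^{-2n}\sum_{s,t\in\{1,\dots,M\}^n}i^{-\sum_j(s_j-t_j)}\,\Psi(s-t)\succeq0 .
$$

The terms with $s_j=t_j$ for some $j$ contribute $O(1/M)$. In the remaining terms all arguments are checkerboards, so $\Lambda_n^{k\ell}$ agrees with the multilinear form $Q_n^{k\ell}[\cdot]$. By (A.2) and (2.4), the limit is $\varepsilon^{2n}[Q_n^{k\ell}(X_k,X_\ell)]_{k,\ell}$. This proves (2.6).

In particular $Q_n^{kk}$ is 1-positive. As $P_N$ is a checkerboard, $\operatorname{tr}Q_n^{kk}=\lim_NQ_n^{kk}[P_N]\le t_n'$, and the trace condition follows. The function $\sum_nQ_n^{k\ell}[\cdot]$ is therefore continuous on $\mathcal C$. By (B.4) and (B.5) it equals $T_{k\ell}$ on the checkerboards. These are dense, so (c) holds. ∎

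*Proof of Theorem 2.1.* Take $T_{k\ell}=T$ in Theorem 2.2. The forms $Q_n^{k\ell}$ are determined by $T_{k\ell}$, so they all equal one form $Q_n$. Condition (2.6) then says that $Q_n(X,X)\ge0$ for $X=\sum_kz_kX_k$, which is $d$-positivity. Finally $Q_n[I]=\operatorname{tr}Q_n$. ∎

## Appendix B: The underlying results

### B.1 Convergence of the coefficient forms

**Lemma B.1.** *Let $Q$ be a 1-positive form of order $n$ with finite trace. The limit (2.3) exists uniformly over contractions $A_1,\dots,A_n$. It is multilinear, it is nonnegative on nonnegative operators, and*

$$
|Q[A_1,\dots,A_n]|\le\operatorname{tr}Q\,\prod_r\|A_r\|.
$$

*The map $A\mapsto Q[A]$ is continuous on $\mathcal C$.*

*Proof.* Work first on $H_{N'}$. A contraction there is the average of two unitary matrices. It can therefore be written

$$
A=\sum_jw_jF_j,\qquad|w_j|=1,\quad F_j\succeq0,\quad\sum_jF_j=P_{N'}.\tag{B.1}
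$$

Using this in each argument gives $|Q[A_1,\dots,A_n]|\le Q[P_{N'}]\le\operatorname{tr}Q$.

Let $N<N'$, and put $P=P_N$ and $R=P_{N'}-P_N$. For fixed $F_2,\dots,F_n\succeq0$, the functional $L(B)=Q[B,F_2,\dots,F_n]$ is positive. Since $A-PAP=RA+PAR$, the Cauchy–Schwarz inequality for positive functionals gives

$$
|L(A-PAP)|\le2\sqrt{L(R)\,L(P_{N'})}
$$

for every contraction $A$. Expand the contractions $A_2,\dots,A_n$ by (B.1), and apply Cauchy–Schwarz to the resulting sum. This yields

$$
|Q[A-PAP,A_2,\dots,A_n]|\le2\sqrt{Q[R,P_{N'},\dots,P_{N'}]\,Q[P_{N'}]}\le2\sqrt{(\operatorname{tr}Q-Q[P_N])\operatorname{tr}Q}.
$$

The same bound holds in each of the other arguments. By telescoping, the truncations of (2.3) at $N$ and $N'$ differ by at most $n$ times this bound, which tends to zero with $1/N$. All the stated properties hold for the truncations and pass to the uniform limit. ∎

### B.2 From finitely dependent series to random fields

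In Lemmas B.2 and B.3, the measures $T_{k\ell}$ satisfy condition (a) of Theorem 2.2 with constant $c$.

**Lemma B.2.** *Let $G$ be a finitely generated abelian group, and let $(W_g)_{g\in G}$ be a strictly stationary $d$-variate field with uniform margins. Let $\Xi_{k\ell}(g)$ be the value of $T_{k\ell}$ at the copula of $(W_{k,g},W_{\ell,0})$. For distinct $g_a\in G$ and any $z_a\in\mathbb C^d$,*

$$
\sum_{a,b}z_a^*\,\Xi(g_a-g_b)\,z_b\ge-c\sum_a|z_a|^2 .
$$

*Proof.* For a finitely dependent series on $\mathbb Z$, the left-hand side equals $\int_0^1w(\omega)^*f(\omega)w(\omega)\,d\omega$, with $w(\omega)=\sum_bz_be^{-2\pi i\omega g_b}$. The inequality then follows from (a).

In general, pull the field back along a surjective homomorphism $\mathbb Z^q\to G$. It thus suffices to treat $G=\mathbb Z^q$. For an integer $L$, put $M=L^q$ and $\theta(g)=\sum_jg_jL^{j-1}$. The homomorphism $\theta$ maps the box $B=\{0,\dots,L-1\}^q$ bijectively onto $\{0,\dots,M-1\}$. Let $\delta$ be the inverse of this bijection.

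Take independent copies $W^{(s)}$ of the field and independent uniform variables $\eta_s$, $s\in\mathbb Z$. Let $J(t)$ be the index $s\in(t-M,t]$ at which $\eta_s$ is largest, and put

$$
U_t=W^{(J(t))}_{\delta(t-J(t))}.
$$

This is a fixed function of $M$ consecutive terms of an i.i.d. sequence. So it is a finitely dependent series, and its margins are uniform.

Fix $g\in\mathbb Z^q$ and put $h=\theta(g)$, so that $|h|\le\|g\|_1M/L$. The event $J(h)\ne J(0)$ has probability at most $2|h|/M$. The point $\delta(-J(0))$ is uniform on $B$, so the event $\delta(-J(0))+g\notin B$ has probability at most $\|g\|_1/L$. Outside these two events,

$$
\delta(h-J(h))=\delta(-J(0))+g .
$$

Conditionally on the $\eta_s$, the pair $(U_h,U_0)$ then has the law of $(W_g,W_0)$. Hence the law of $(U_{\theta(g)},U_0)$ converges to that of $(W_g,W_0)$ as $L\to\infty$.

The times $\theta(g_a)$ are distinct for large $L$. Apply the inequality to $U$ at these times, and use the continuity of the $T_{k\ell}$. ∎

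### B.3 Mixed differences are positive definite

Write $\Delta_BT(A)=T(A+B)-T(A)$.

**Lemma B.3.** *Let $U^{(1)},\dots,U^{(n)}$ be $d$-variate series with lagged copulas $A^{(j)}_{k\ell}(h)$, and let $0<p\le1/n$. Then*

$$
(h_1,\dots,h_n)\longmapsto\Big[\Delta_{pA^{(1)}_{k\ell}(h_1)}\cdots\Delta_{pA^{(n)}_{k\ell}(h_n)}T_{k\ell}(0)\Big]_{k,\ell}
$$

*is positive definite on $\mathbb Z^n$.*

*Proof.* Let $G=\mathbb Z^n\times(\mathbb Z/2)^n\times\mathbb Z$, with elements $g=(h,\sigma,r)$. Take two independent copies $U^{(j,0)}$ and $U^{(j,1)}$ of each series. Independently, draw $J$ with $\operatorname P(J=j)=p$ for $1\le j\le n$, and $J=0$ otherwise. If $J=j\ge1$, put $W_g=U^{(j,\sigma_j)}_{h_j}$. If $J=0$, let all the $W_{k,g}$ be independent and uniform. The field $W$ is stationary on $G$.

Unless $g=0$ and $k=\ell$, the copula of $(W_{k,g},W_{\ell,0})$ is

$$
B_{k\ell}(h,\sigma)=p\sum_{j:\,\sigma_j=0}A^{(j)}_{k\ell}(h_j).
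$$

Put $\Psi(h,\sigma)=[T_{k\ell}(B_{k\ell}(h,\sigma))]_{k,\ell}$. The function $\Xi$ of Lemma B.2 then equals $\Psi(h,\sigma)$, plus a fixed diagonal matrix when $g=0$.

Take distinct points $(h_a,\sigma_a)$ and vectors $z_a$. Apply Lemma B.2 to the points $(h_a,\sigma_a,r)$, $1\le r\le R$, with vectors $z_a/R$. Both the diagonal matrix and the constant $c$ contribute $O(1/R)$. Letting $R\to\infty$ shows that $\Psi$ is positive definite on $\mathbb Z^n\times(\mathbb Z/2)^n$.

Now test $\Psi$ with the vectors $(-1)^{\sigma_1+\dots+\sigma_n}z_a$ at all the points $(h_a,\sigma)$. It follows that $h\mapsto\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_n}\Psi(h,\sigma)$ is positive definite. This sum is the stated mixed difference. ∎

### B.4 The power series expansion

**Lemma B.4.** *Let $T$ satisfy condition (a) of Theorem 2.1 with $d=1$. There are numbers $t_n\ge0$ with $\sum_{n\ge1}t_n=T(I)$, functions $\Lambda_n$ on $\mathcal C^n$ and symmetric forms $Q_n$ such that*

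$$
|\Lambda_n|\le t_n,\tag{B.2}
$$

$$
\Lambda_n(A_1,\dots,A_n)=\lim_{p\downarrow0}\frac{\Delta_{pA_1}\cdots\Delta_{pA_n}T(0)}{n!\,p^n},\tag{B.3}
$$

$$
T(sA)=\sum_{n\ge1}s^n\Lambda_n(A,\dots,A)\qquad(0\le s\le1),\tag{B.4}
$$

$$
\Lambda_n(A_1,\dots,A_n)=Q_n[A_1,\dots,A_n]\qquad\text{for checkerboards }A_1,\dots,A_n.\tag{B.5}
$$

*Proof.* **A majorant.** Put $\phi(s)=T(sI)$. Every copula is the lag-one copula of a stationary Markov chain, and the lag-zero copula of a univariate series is $I$. A scalar positive definite function is bounded in modulus by its value at the origin. Lemma B.3 therefore gives

$$
|\Delta_{pA_1}\cdots\Delta_{pA_n}T(0)|\le\Delta_p^n\phi(0)\qquad(A_j\in\mathcal C,\ np\le1).\tag{B.6}
$$

**Expansion on a simplex.** Fix copulas $A_1,\dots,A_q$. Put $v(s)=T(\sum_js_jA_j)$ on the simplex $S_q=\{s\in[0,1]^q:|s|\le1\}$, where $|s|=\sum_js_j$. Let $\Delta_j$ be the forward difference with step $1/m$ in coordinate $j$. The Bernstein polynomial of $v$ is

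$$
B_mv(s)=\Big(1+\sum_js_j\Delta_j\Big)^mv(0)=\sum_{|\gamma|\le m}\binom m{|\gamma|}\frac{|\gamma|!}{\gamma!}\,\Delta^\gamma v(0)\,s^\gamma .
$$

It is the expectation of $v$ at the relative frequencies of a multinomial sample of size $m$. So $B_mv(s)\to v(s)$, by continuity and the law of large numbers.

Put $t_{m,n}=\binom mn\Delta_{1/m}^n\phi(0)$ for $n\le m$, and $t_{m,n}=0$ for $n>m$. These numbers are the coefficients of $B_m\phi$. They are nonnegative by (B.6), and their sum is $B_m\phi(1)=\phi(1)$. Again by (B.6), the coefficient of $s^\gamma$ in $B_mv$ has modulus at most $t_{m,n}\,n!/\gamma!$, where $n=|\gamma|$. In particular, the terms of degree $n$ have total modulus at most $\phi(1)|s|^n$.

Choose a subsequence along which all the coefficients of $B_m\phi$ and $B_mv$ converge. Dominated convergence gives, for $0\le x<1$ and $|s|<1$,

$$
\phi(x)=\sum_{n\ge1}t_nx^n,\qquad T\Big(\sum_js_jA_j\Big)=\sum_\gamma b_\gamma s^\gamma,\qquad|b_\gamma|\le\frac{|\gamma|!}{\gamma!}\,t_{|\gamma|}.\tag{B.7}
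$$

The $t_n$ are the Taylor coefficients of $\phi$, so they do not depend on the choices made. Continuity at $x=1$ gives $\sum t_n=\phi(1)$. The series in (B.7) therefore converge uniformly, and the identities hold on all of $S_q$.

**The functions $\Lambda_n$.** Take $q=n$, and define $n!\,\Lambda_n(A_1,\dots,A_n)$ as the coefficient of $s_1\cdots s_n$ in (B.7). Then (B.2) holds. The mixed difference in (B.3) equals $\sum b_\gamma p^{|\gamma|}$, taken over the $\gamma$ with all entries positive. This proves (B.3).

Let $\tau_n(A)$ be the coefficient of $s^n$ in $T(sA)$. Taking all the $A_j$ equal to $A$ shows that $\Lambda_n(A,\dots,A)=\tau_n(A)$, which gives (B.4). For any $q$, rescaling $s$ in (B.7) gives

$$
\tau_n\Big(\sum_js_jA_j\Big)=\sum_{|\gamma|=n}b_\gamma s^\gamma\qquad(s\in S_q).\tag{B.8}
$$

**The forms $Q_n$.** Fix $N$, and let $A_1,\dots,A_q$, with $q=N^2$, be small positive multiples of the matrix units $E_{ab}$. They are checkerboards, and together with $0$ they span a simplex with nonempty interior in the real $N\times N$ matrices. By (B.8), $\tau_n$ agrees on this simplex with a homogeneous polynomial $\tilde\tau_n$ of degree $n$.

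Let $A_{q+1}$ be any checkerboard of level $N$. Both $\tau_n(\sum_{j\le q+1}s_jA_j)$ and $\tilde\tau_n(\sum_{j\le q+1}s_jA_j)$ are polynomials in $s\in S_{q+1}$, and they agree on a nonempty open subset. Hence they agree everywhere, and $\tau_n(A_{q+1})=\tilde\tau_n(A_{q+1})$.

Let $L_n$ be the symmetric complex multilinear form with $L_n(A,\dots,A)=\tilde\tau_n(A)$, and put

$$
q_n(\alpha,\beta)=L_n(E_{\alpha_1\beta_1},\dots,E_{\alpha_n\beta_n}).
$$

These numbers do not depend on $N$, since the checkerboards of level $N$ contain an open set of real $N\times N$ matrices and are also checkerboards of every higher level. They define a symmetric form $Q_n$ with $Q_n[\cdot]=L_n$ on matrices. Comparing the coefficients of $s_1\cdots s_n$ in (B.8) gives (B.5). ∎

## References

Ando, T., Choi, M.-D., 1986. Non-linear completely positive maps. In: *Aspects of Positivity in Functional Analysis*, North-Holland Mathematics Studies 122, 3–13.

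Baruník, J., Kley, T., 2019. Quantile coherency: A general measure for dependence between cyclical economic variables. *The Econometrics Journal* 22, 131–152.

Bernstein, S., 1929. Sur les fonctions absolument monotones. *Acta Mathematica* 52, 1–66.

Brockwell, P.J., Davis, R.A., 1991. *Time Series: Theory and Methods*, 2nd ed. Springer.

Choi, M.-D., 1972. Positive linear maps on C*-algebras. *Canadian Journal of Mathematics* 24, 520–529.

Dette, H., Hallin, M., Kley, T., Volgushev, S., 2015. Of copulas, quantiles, ranks and spectra: An $L_1$-approach to spectral analysis. *Bernoulli* 21, 781–831.

FitzGerald, C.H., Micchelli, C.A., Pinkus, A., 1995. Functions that preserve families of positive semidefinite matrices. *Linear Algebra and its Applications* 221, 83–102.

Granger, C.W.J., Lin, J.-L., 1994. Using the mutual information coefficient to identify lags in nonlinear models. *Journal of Time Series Analysis* 15, 371–384.

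Granger, C.W.J., Maasoumi, E., Racine, J., 2004. A dependence metric for possibly nonlinear processes. *Journal of Time Series Analysis* 25, 649–669.

Gurvits, L., Barnum, H., 2002. Largest separable balls around the maximally mixed bipartite quantum state. *Physical Review A* 66, 062311.

Herz, C.S., 1963. Fonctions opérant sur les fonctions définies-positives. *Annales de l'Institut Fourier* 13, 161–180.

Hofert, M., Koike, T., 2019. Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bulletin* 49, 885–918.

Hong, Y., 1999. Hypothesis testing in time series via the empirical characteristic function: A generalized spectral density approach. *Journal of the American Statistical Association* 94, 1201–1220.

Jakobsen, S.K., 2014. Mutual information matrices are not always positive semidefinite. *IEEE Transactions on Information Theory* 60, 2694–2696.

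Jordanger, L.A., Tjøstheim, D., 2017. Local Gaussian cross-spectrum analysis. arXiv:1708.02495.

Jordanger, L.A., Tjøstheim, D., 2022. Nonlinear spectral analysis: A local Gaussian approach. *Journal of the American Statistical Association* 117, 1010–1027.

Khare, A., 2025. The entrywise calculus and dimension-free positivity preservers, with an Appendix on sphere packings. arXiv:2511.08406.

Nelsen, R.B., 2006. *An Introduction to Copulas*, 2nd ed. Springer.

Neretin, Yu.A., 1996. *Categories of Symmetries and Infinite-Dimensional Groups*. Oxford University Press.

Rudin, W., 1959. Positive definite sequences and absolutely monotonic functions. *Duke Mathematical Journal* 26, 617–622.

Schoenberg, I.J., 1942. Positive definite functions on spheres. *Duke Mathematical Journal* 9, 96–108.

Terhal, B.M., Horodecki, P., 2000. Schmidt number for density matrices. *Physical Review A* 61, 040301.

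Tjøstheim, D., Hufthammer, K.O., 2013. Local Gaussian correlation: A new measure of dependence. *Journal of Econometrics* 172, 33–48.

Tomiyama, J., 1985. On the geometry of positive maps in matrix algebras II. *Linear Algebra and its Applications* 69, 169–177.

Van Hecke, R., Volgushev, S., Dette, H., 2018. Fourier analysis of serial dependence measures. *Journal of Time Series Analysis* 39, 75–89.

Zhou, Z., 2012. Measuring nonlinear dependence in time-series, a distance correlation approach. *Journal of Time Series Analysis* 33, 438–457.
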